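# Asymptotic Distributions in Total Variation for Solutions of Monotone or Strongly Regular Stochastic Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample-average generalized equations whose random term is square-integrable and Lipschitz with a square-integrable modulus. The mean equation is either monotone, with a maximal monotone constraint operator and a unique solution, or strongly regular. Under a locally uniform version of Prokhorov's nonsingularity condition, the sample solution is locally unique with probability tending to one, and it is close in total variation to the solution of the mean equation with a Gaussian right-hand side. Neither differentiability nor strong monotonicity is required. With third moments and a Hölder error bound of exponent $\alpha\le1$, the error at sample size $\nu$ is $O(\nu^{-\alpha/2})$, and this order is attained. For nonsingular covariance, the condition is also necessary if the approximation is to hold for every admissible constraint operator.

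**Keywords:** stochastic programs, generalized equations, total variation, Berry–Esseen bound, monotone operators.

## 1. Introduction

A constrained estimator, or the solution of a sampled stochastic program, can often be described as a point $x^\nu\in\mathbb R^n$ satisfying

$$0\in E^\nu g(x)+N(x),\qquad E^\nu g(x)=\frac1\nu\sum_{i=1}^\nu g(x,\xi_i).\tag{1.1}$$

The observations $\xi_i$ are independent with common law $P$ on $(\Xi,\mathcal A)$, and $N$ is a multifunction. If $g$ is the gradient of a loss and $N=N_Q$ is the normal cone to a feasible set $Q$, then (1.1) is the first-order optimality condition. Let $x^*$ solve the mean equation $0\in Eg(x)+N(x)$. All solutions will be sought in a fixed closed ball $D$ centered at $x^*$.

King [**14**; Theorem 4.1] proved that $\sqrt\nu(x^\nu-x^*)$ converges in distribution under the following hypotheses: $g$ is square-integrable and Lipschitz with a square-integrable modulus, $Eg$ is strongly monotone, $N$ is maximal monotone, and an equation built from contingent derivatives almost surely has only one solution. Weak convergence leaves open some basic questions about a constrained estimate. It does not determine the probability that a constraint is active, and it does not describe components that converge faster than $\nu^{-1/2}$.

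Here we approximate the probabilities of all events at once. Put

$$S(v)=\{x\in D\mid v\in Eg(x)+N(x)\}.\tag{1.2}$$

Let $c$ be a centered normal vector with the covariance $\Sigma$ of $g(x^*,\xi)$, and let $\hat x^\nu\in S(c/\sqrt\nu)$. We keep King's Lipschitz and moment assumptions and make no assumption on derivatives. With $N$ maximal monotone, it suffices that $Eg+N$ be monotone with the single zero $x^*$. Strongly regular equations, which need not be monotone, are covered too. We add one condition, P.4: for some $m$, the laws of $g(x,\xi_1)+\dots+g(x,\xi_m)$ are uniformly nonsingular for $x$ near $x^*$. Then

$$d_{TV}(x^\nu,\hat x^\nu):=\sup_{B\text{ Borel}}\big|\Pr\{x^\nu\in B\}-\Pr\{\hat x^\nu\in B\}\big|\le C(\delta_\nu+\rho_\nu)\to0.\tag{1.3}$$

Here $\delta_\nu$ is a truncated third moment and $\rho_\nu$ measures the sensitivity of $S$ at scale $\nu^{-1/2}$. Both are $O(\nu^{-1/2})$ in the strongly monotone case with third moments.

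The added condition cannot be weakened. If $\Sigma$ is nonsingular and P.4 fails, then convergence in (1.3) fails for some continuous monotone $N$ with $Eg+N$ strongly monotone. Without P.4 we still obtain a weak convergence statement that contains King's theorem.

The main difficulty is that the Lipschitz constant of $E^\nu g-Eg$ need not tend to zero (Tian and Royset [**26**; Proposition 3.2]), so a direct change of variables is unavailable. Moreover, the part of the sample that supplies a density for $E^\nu g(x)$ may change arbitrarily with $x$. We therefore bound the law of the solution from below, one point at a time. The loss at each point is controlled by a pointwise Lipschitz modulus, and monotonicity makes this modulus small on average.

The weak limit theory was developed further by King and Rockafellar [**16**], Shapiro [**24**] and Geyer [**13**]. Comparison with a linearly perturbed mean problem already appears in [**24**]. More recent results include those of Davis, Drusvyatskiy and Jiang [**10**] for smooth solution maps, Brunel [**9**] for nonsmooth convex losses under constraints, and Radchenko [**20**] for mixed rates. Shao and Zhang [**23**] and Bachoc and Fathi [**5**] give error bounds for asymptotically normal estimators, over convex sets and in Wasserstein distance respectively. For sample means, convergence in total variation was characterized by Prokhorov [**19**]; see Bally and Caramellino [**6**] for expansions. Our results extend Prokhorov's characterization to (1.1), and we know of no earlier such extension.

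Computing the density of an estimator from small-ball probabilities of the estimating function is the idea behind the formulas of Skovgaard [**25**] and Almudevar, Field and Robinson [**2**], which concern unconstrained equations with derivatives. Areces, Duchi and Sommers [**3**, **4**] apply Minty's parametrization and the area formula to sampled monotone operators, in order to bound the residuals of deliberately randomized estimators.

Section 2 proves the pointwise lower bound and Section 3 estimates the modulus. The main theorem, its converse and examples are in Section 4. The Appendix supplies moment bounds and a local limit theorem. We write $B(y,r)$ for a closed ball, $|A|$ for Lebesgue measure, $\varphi_\Sigma$ for the centered normal density with covariance $\Sigma$, and $C$ for constants independent of $\nu$.

## 2. A Delta Method in Total Variation

Let $G:\mathbb R^n\rightrightarrows D$ have closed graph, with $G(y)$ nonempty and convex for $|y|\le\ell$. For a continuous $w:D\to\mathbb R^n$, with sup norm $\|w\|$, consider the inclusion

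$$x\in G(-w(x)).\tag{2.1}$$

We call $-w(x)$ the *residual* of a solution $x$. Problem (1.1) is the case $G(y)=S(y/\sqrt\nu)$, $w=\sqrt\nu(E^\nu g-Eg)$.

If $\|w\|\le\ell$, Kakutani's fixed point theorem gives a solution, as in King and Rockafellar [**15**]. The solution set is compact and depends upper semicontinuously on $w$, so the events concerning it that are used below are measurable.

Put

$$\Gamma=\{(x,y)\mid |y|\le\ell,\ x\in G(y)\},\qquad U=\{y\in B(0,\ell)\mid G(y)\text{ is a singleton}\},$$

and write $G(y)=\{\sigma(y)\}$ for $y\in U$. Since $\Gamma$ is compact, $U$ is Borel and $\sigma$ is continuous on $U$. For $y\in U$ and $0<d\le\infty$ define the upper Lipschitz modulus

$$\theta_w(y,d)=\sup\left\{\frac{|w(x')-w(\sigma(y))|}{|y'-y|}\ \middle|\ (x',y')\in\Gamma,\ 0<|y'-y|<d\right\}.$$

It is lower semicontinuous in $(w,y)$, hence Borel. Set

$$\tau_w(y,r)=\begin{cases}\theta_w(y,2r)&\text{if }\|w\|\le\ell/2\text{ and }\theta_w(y,\infty)\le1/4,\\ 1&\text{otherwise,}\end{cases}\qquad \tau_w(y)=\lim_{r\downarrow0}\tau_w(y,r).$$

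**Proposition 2.1.** *Let $w=w_1+w_2$, $y\in U$ and $r>0$. If*

$$|y+w(\sigma(y))|<r\,\big(1-\tau_{w_1}(y,r)-\tau_{w_2}(y,r)\big),\tag{2.2}$$

*then (2.1) has a solution, and the residual $y'$ of every solution satisfies $|y'-y|<r$.*

**Proof.** Both numbers $\tau_i=\tau_{w_i}(y,r)$ are less than one, so the first case of the definition applies to both. Thus $\|w\|\le\ell$ and solutions exist. A solution $x'$ with residual $y'\ne y$ has $(x',y')\in\Gamma$ and

$$|y'-y|\le|y+w(\sigma(y))|+|w(x')-w(\sigma(y))|.$$

The last term is at most $|y'-y|/2$, so $|y'-y|<2r$. That term is therefore at most $(\tau_1+\tau_2)|y'-y|$, and (2.2) gives the claim. □

We apply this to the two halves of a sample. Each half supplies a density while the modulus of the other is held fixed.

**Theorem 2.2.** *Let $\mathcal F_1,\mathcal F_2$ be independent $\sigma$-fields, let $w_i$ be an $\mathcal F_i$-measurable random continuous function, and let $T_i\in\mathcal F_i$. Let $K$ be a constant and $p$ an integrable function on $U$. Suppose that for each $y\in U$ there are events $\Omega_i\subset T_i$ in $\mathcal F_i$ such that the measures $\Pr\{\Omega_i,\ w_i(\sigma(y))\in\cdot\,\}$ have continuous densities $q_i$ with*

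$$q_i(s)\le K(1+|s|)^{-n-2},\qquad (q_1*q_2)(-y)\ge p(y).$$

*Then for $w=w_1+w_2$ and every Borel set $A\subset U$,*

$$\Pr\{(2.1)\text{ has exactly one solution, with residual in }A\}\ge\int_Ap-CK(\Delta_1+\Delta_2),$$

*where $C$ depends only on $n$ and*

$$\Delta_i=E\Big[1_{T_i}(1+\|w_i\|)^{n+2}\int_U\frac{\tau_{w_i}(y)}{(1+|y|)^{n+2}}\,dy\Big].$$

**Proof.** By inner regularity we may take $A$ compact. Let $\mathcal E_r(y)$ be the event (2.2) and let $\omega_r=|B(0,r)|$. Let $F_r$ be the event that solutions exist, that all residuals are within $r$ of $A$, and that any two residuals are within $2r$ of each other.

By Proposition 2.1, the points $y$ for which $\mathcal E_r(y)$ occurs lie within $r$ of any given residual. Hence

$$\int_A1_{\mathcal E_r(y)}\,dy\le\omega_r1_{F_r}.$$

As $r\downarrow0$, the events $F_r$ decrease to the event that solutions exist and share one residual, lying in $A$. Since $A\subset U$, this is the event in the theorem. By Fatou's lemma along a sequence $r\downarrow0$, its probability is at least

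$$\int_A\liminf_{r\downarrow0}\omega_r^{-1}\Pr\mathcal E_r(y)\,dy.\tag{2.3}$$

Fix $y\in A$ and $r\le1$. Write $x=\sigma(y)$, $Z=|y+w(x)|$ and $\tau_i=\tau_{w_i}(y,r)$. Then

$$\Pr\mathcal E_r(y)\ge\Pr\{\Omega_1\cap\Omega_2,\ Z<r\}-\sum_{i=1}^2\Pr\{\Omega_1\cap\Omega_2,\ r(1-2\tau_i)\le Z<r\}.$$

The first probability on the right, divided by $\omega_r$, tends to $(q_1*q_2)(-y)$.

For the term $i=1$, condition on $\mathcal F_1$. The event requires $w_2(x)$ to lie in a fixed annulus of volume at most $2n\tau_1\omega_r$. Every point $s$ of this annulus satisfies $1+|y|\le2(1+\|w_1\|)(1+|s|)$. The bound on $q_2$ shows that this term is at most

$$CK\omega_r(1+|y|)^{-n-2}\,E\big[1_{T_1}(1+\|w_1\|)^{n+2}\tau_{w_1}(y,r)\big].$$

We may assume $\Delta_1<\infty$ and $|U|>0$. Since $\tau_{w_1}\equiv1$ when $\|w_1\|>\ell/2$, the variable $1_{T_1}(1+\|w_1\|)^{n+2}$ is then integrable, and dominated convergence lets us pass to the limit $r\downarrow0$. The term $i=2$ is symmetric. Substitution in (2.3) finishes the proof. □

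## 3. Estimation of the Upper Lipschitz Modulus

We first check that monotone equations have solution maps of the kind just considered.

**Proposition 3.1.** *Let $N$ be maximal monotone, $Eg$ continuous on $D$, and $Eg+N$ monotone on $D$. If $S(0)=\{x^*\}$, then $S$ is monotone and $S(v)$ is nonempty and convex for all small $v$.*

**Proof.** Monotonicity of $S$ is immediate. Since $x^*\in\operatorname{dom}N\cap\operatorname{int}D$, the operator $N+N_D$ is maximal monotone [**22**; 12.44]. By Minty's theorem [**17**], $J=(I+N+N_D)^{-1}$ is a continuous map of $\mathbb R^n$ into $D$.

Let $M=Eg+N+N_D$. Brouwer's theorem, applied to $x\mapsto J(v-Eg(x))$ and to $x\mapsto J(v+x-Eg(x))$, shows that $I+M$ and $M$ are onto. Thus $M$ is maximal monotone, and $M^{-1}$ has closed graph and nonempty convex values in $D$.

The sets $S(v)\subset M^{-1}(v)$ agree within $\operatorname{int}D$. The convex set $M^{-1}(0)$ therefore equals $\{x^*\}$. Consequently, for small $v$ the set $M^{-1}(v)$ lies in $\operatorname{int}D$ and equals $S(v)$. □

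Return now to the setting of Section 2. For the rest of this section we assume that $\varepsilon,s_0>0$ satisfy $\varepsilon\ell\ge s_0$ and that

$$(x-x')\cdot(y-y')\ge-\frac\varepsilon4|y-y'|^2,\qquad |x-x^*|\le\varepsilon(1+|y|)\tag{3.1}$$

for all $(x,y),(x',y')\in\Gamma$. The next statement is a scaled form of Minty's parametrization.

**Proposition 3.2.** *The set $B(0,\ell)\setminus U$ is null. There are an $\varepsilon$-Lipschitz map $X:\mathbb R^n\to D$ and a $2$-Lipschitz map $Y:\mathbb R^n\to\mathbb R^n$ such that every $(x,y)\in\Gamma$ equals $(X(z),Y(z))$, where*

$$z=\pi(x,y):=\varepsilon^{-1}(x-x^*)+y,\qquad |z|\le1+2|y|.$$

**Proof.** The multifunction $G+(\varepsilon/4)I$ is monotone on $B(0,\ell)$, and a monotone multifunction has at most one value at almost every point [**1**; Theorem 2.2]. For two points of $\Gamma$, (3.1) gives

$$|z-z'|^2\ge\varepsilon^{-2}|x-x'|^2+\tfrac12|y-y'|^2.$$

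This defines $X$ and $Y$ on $\pi(\Gamma)$. Extend both by Kirszbraun's theorem, and compose $X$ with the projection onto $D$. □

We shall use Morrey's inequality [**12**]: if $f$ is Lipschitz on a ball $B\subset\mathbb R^n$, then

$$|f(z)-f(z')|\le C_n|z-z'|^{1/2}\Big(\int_B|\nabla f|^{2n}\Big)^{1/(2n)},\qquad z,z'\in B.\tag{3.2}$$

For Lipschitz $w:D\to\mathbb R^n$ define

$$V(w)=1+\|w\|+\sup_{x\ne x'}\frac{|w(x)-w(x')|}{|x-x'|^{1/2}},\qquad h_w(z)=1+\big|\varepsilon^{-1}\nabla(w\circ X)(z)\big|^{2n}.$$

**Proposition 3.3.** *There is a constant $C$, depending only on $n$ and $s_0$, such that for every Lipschitz $w$ and every $R\ge1$,*

$$\int_{U\cap B(0,R)}\tau_w(y)\,dy\le C\varepsilon\Big(R^{n+1}V(w)^2+\int_{B(0,6R)}h_w(z)\,dz\Big).\tag{3.3}$$

**Proof.** Since $\tau_w\le1$, we may assume $\varepsilon RV(w)^2\le\min\{1/80,s_0/2\}$. In particular $\|w\|\le\ell/2$. Let $y\in U\cap B(0,R)$, $x=\sigma(y)$, $(x',y')\in\Gamma$ and $d=|y'-y|>0$.

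If $d\ge1$, then (3.1) gives $|x'-x|\le\varepsilon(2+2R+d)\le5\varepsilon Rd$, whence

$$|w(x')-w(x)|/d\le V(w)(5\varepsilon R)^{1/2}\le1/4.$$

It follows that

$$\tau_w(y)\le\theta_w(y,0+)+1\{\theta_w(y,1)>1/4\}.\tag{3.4}$$

Now let $d<1$. Define a finite measure by

$$\mu(A)=\int_{B(0,6R)\cap Y^{-1}(A)}h_w(z)\,dz.$$

The part of $\Gamma$ lying over the segment $[y,y']$ is compact and has nonempty convex fibers, so it is connected. Its image $\Lambda$ under $\pi$ is a compact connected subset of $B(0,5R)$.

Choose a maximal family of points $z_j\in\Lambda$ with mutual distances greater than $d$. The finitely many balls $B_j=B(z_j,d)$ cover $\Lambda$, and no point lies in more than $3^n$ of them. They are contained in $B(0,6R)$, and $Y(B_j)\subset B(y,3d)$. By (3.2) and the inequality $t^{1/(2n)}\le1+t$,

$$\operatorname{diam}w(X(B_j))\le C\varepsilon d\Big(d^{-n}\int_{B_j}|\varepsilon^{-1}\nabla(w\circ X)|^{2n}\Big)^{1/(2n)}\le C\varepsilon d^{1-n}\int_{B_j}h_w.$$

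The connected set $w(X(\Lambda))$ contains $w(x)$ and $w(x')$, and its diameter is at most the sum of these diameters. Hence

$$\frac{|w(x')-w(x)|}{d}\le C\varepsilon\,\frac{\mu(B(y,3d))}{d^n}.\tag{3.5}$$

By (3.5) and the Hardy–Littlewood weak type inequality, the set of $y\in U\cap B(0,R)$ with $\theta_w(y,1)>1/4$ has measure at most $C\varepsilon\mu(\mathbb R^n)$. By (3.5) and the differentiation theorem for measures, $\theta_w(y,0+)$ is, for almost every $y\in U\cap B(0,R)$, at most $C\varepsilon$ times the density of the absolutely continuous part of $\mu$. Integrating (3.4) gives (3.3). □

## 4. Asymptotics

The first three probabilistic assumptions are those of [**14**].

**Probabilistic Assumptions**

**P.1** For each $x\in D$, the function $g(x,\cdot)$ is measurable.

**P.2** $|g(x,\xi)-g(x',\xi)|\le a(\xi)|x-x'|$ for $x,x'\in D$, where $Ea^2<\infty$.

**P.3** $E|g(x^*,\xi)|^2<\infty$.

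**P.4** There are an integer $m\ge1$, a number $\beta>0$ and a closed ball $D_0\subset D$ of positive radius about $x^*$ such that

$$\Pr\{g(x,\xi_1)+\dots+g(x,\xi_m)\in B\}\le1-\beta$$

for all $x\in D_0$ and all Borel sets $B$ with $|B|\le\beta$.

At a single $x$, P.4 says that some convolution power of the law of $g(x,\xi)$ has an absolutely continuous component. This is Prokhorov's condition.

**Analytical Assumptions**

**A.1** $N$ has closed graph and $S(0)=\{x^*\}$.

**A.2** There are $s_0>0$ and $\kappa\ge0$ such that, for $|v|,|v'|\le s_0$, the set $S(v)$ is nonempty and convex and

$$(x-x')\cdot(v-v')\ge-\kappa|v-v'|^2\qquad\text{for all }x\in S(v),\ x'\in S(v').$$

These hold with $\kappa=0$ in the setting of Proposition 3.1. Assumption A.2 also holds whenever $S$ is single-valued and Lipschitz near $0$, as it is for small $D$ under Robinson's strong regularity [**21**]. Pennanen [**18**] uses the same inequality to unify these two cases in the study of proximal methods.

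Put $b(\xi)=1+|g(x^*,\xi)|+a(\xi)$ and

$$\delta_\nu=E\big[b^2\min\{1,b/\sqrt\nu\}\big],\qquad \rho_\nu=\frac{1+4\kappa}{\sqrt\nu}+\sup_{|v|\le s_0,\ x\in S(v)}\frac{|x-x^*|}{1+\sqrt\nu|v|}.$$

Both are at least $\nu^{-1/2}$. Both tend to zero: the first by dominated convergence, the second because $D$ is bounded and $S(v)$ shrinks to $x^*$ as $v\to0$. If $Eb^3<\infty$, then $\delta_\nu=O(\nu^{-1/2})$. If $|x-x^*|\le C|v|^\alpha$ for $x\in S(v)$ and $|v|\le s_0$, where $0<\alpha\le1$, then $\rho_\nu=O(\nu^{-\alpha/2})$.

Let $x^\nu$ be any measurable selection from the solutions of (1.1) in $D$, with $x^\nu=x^*$ when there is none. Set

$$w^\nu=\sqrt\nu(E^\nu g-Eg),\qquad y^\nu=-w^\nu(x^\nu),$$

so that $x^\nu\in S(y^\nu/\sqrt\nu)$ whenever solutions exist. Let $\hat x^\nu$ be the element of $S(c/\sqrt\nu)$ when this set is a singleton, and $x^*$ otherwise.

**Theorem 4.1.** *Assume P.1–3 and A.1–2.*

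*(a) With probability tending to one, (1.1) has a solution in $D$. Moreover $x^\nu-x^*=O_P(\rho_\nu)$, and $y^\nu\to c$ in distribution.*

*(b) If P.4 also holds, there is a constant $C$ such that, for every $\nu$, (1.1) has exactly one solution in $D$ with probability at least $1-C(\delta_\nu+\rho_\nu)$, and*

$$d_{TV}\big((x^\nu,y^\nu),(\hat x^\nu,c)\big)\le C(\delta_\nu+\rho_\nu).\tag{4.1}$$

**Proof.** Take $G(y)=S(y/\sqrt\nu)$, $\ell=s_0\sqrt\nu$ and $\varepsilon=\rho_\nu$. Then $\varepsilon\ell\ge s_0$ and (3.1) holds.

(a) We have $\Pr\{\max_{i\le\nu}b(\xi_i)>\sqrt\nu\}\le\delta_\nu$, so Proposition A1 gives $V:=V(w^\nu)=O_P(1)$. When $V\le\ell$, solutions exist and

$$|x^\nu-x^*|\le\rho_\nu(1+V),\qquad |y^\nu+w^\nu(x^*)|\le V|x^\nu-x^*|^{1/2}.$$

The central limit theorem for $w^\nu(x^*)$ completes this part.

(b) It suffices to treat large $\nu$. Keeping $\varepsilon$ unchanged, decrease $s_0$ so that $S(v)\subset D_0$ for $|v|\le s_0$. Split $\{1,\dots,\nu\}$ into sets $I_1,I_2$, each of size at least $\nu/3$. In the notation of the Appendix, put $w_i=w_{I_i}$ and $T_i=T_{I_i}$, so that $w^\nu=w_1+w_2$.

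Fix $y\in U$ and $x=\sigma(y)$. Theorem A2 supplies events $\Omega_i\subset T_i$ and continuous densities $q_i(s)\le Ce^{-|s|}$. Convolving its two estimates gives

$$|(q_1*q_2)(-y)-\varphi_{\Sigma(x)}(y)|\le C\delta_\nu e^{-|y|/2}.$$

The covariance $\Sigma(x)$ of $g(x,\xi)$ is Lipschitz and uniformly positive definite on $D_0$ (see the Appendix). Hence

$$|\varphi_{\Sigma(x)}(y)-\varphi_\Sigma(y)|\le C|x-x^*|e^{-|y|}\le C\rho_\nu e^{-|y|/2}.$$

Theorem 2.2 therefore applies, with $K$ independent of $\nu$ and

$$p(y)=\varphi_\Sigma(y)-C(\delta_\nu+\rho_\nu)e^{-|y|/2}.$$

Proposition 3.3, Proposition A1 and the Cauchy–Schwarz inequality give

$$E\Big[1_{T_i}V(w_i)^{n+2}\int_{U\cap B(0,R)}\tau_{w_i}\Big]\le C\rho_\nu R^{n+1},\qquad R\ge1.$$

Summing over $R=2^j$ with weights $2^{-j(n+2)}$ yields $\Delta_i\le C\rho_\nu$. Thus, for all Borel $A\subset U$,

$$\Pr\{\text{exactly one solution},\ y^\nu\in A\}\ge\Pr\{c\in A\}-C(\delta_\nu+\rho_\nu).\tag{4.2}$$

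By Proposition 3.2, $\Pr\{c\notin U\}=\Pr\{|c|>\ell\}\le C/\nu$. Taking $A=U$ proves the uniqueness assertion.

For a Borel set $B\subset\mathbb R^{2n}$, take $A=\{y\in U\mid(\sigma(y),y)\in B\}$ in (4.2) to obtain

$$\Pr\{(x^\nu,y^\nu)\in B\}\ge\Pr\{(\hat x^\nu,c)\in B\}-C(\delta_\nu+\rho_\nu).$$

The same inequality for the complement of $B$ gives (4.1). □

The converse shows that P.4 is exactly the condition needed on $g$.

**Theorem 4.2.** *Assume P.1–3, with $\Sigma$ nonsingular. The following are equivalent.*

*(i) P.4 holds.*

*(ii) For every $N$ satisfying A.1–2 and every choice of $x^\nu$, one has $d_{TV}(x^\nu,\hat x^\nu)\to0$.*

*(iii) For every continuous monotone $N:\mathbb R^n\to\mathbb R^n$ such that $Eg+N$ is strongly monotone on $D$ and vanishes at $x^*$, some choice of $x^\nu$ has $d_{TV}(x^\nu,\hat x^\nu)\to0$.*

**Proof.** Theorem 4.1 gives (i)⇒(ii), and Proposition 3.1 gives (ii)⇒(iii). Suppose P.4 fails. We construct an $N$ that holds the solution near points where the noise is almost singular.

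Put $L=1+Ea$, $t_k=3^{-k}$, $\nu_k=9^k$ and $\eta_0=1/(7L)$. Given $\eta_{k-1}$, the failure of P.4 for $m=\nu_k$ provides $x_k\in D$ and a compact set $B_k$ with

$$|x_k-x^*|\le\eta_{k-1},\qquad |B_k|<1/k,\qquad \Pr\{-w^{\nu_k}(x_k)\in B_k\}\ge1-1/k.$$

Choose $\gamma_k>0$ so that the closed $\gamma_k$-neighborhood $B_k'$ of $B_k$ has measure at most $1/k$, and set $\eta_k=\min\{\eta_{k-1}/6,\ \gamma_kt_k/k\}$. Write $x_k-x^*=d_ke_k$, with $d_k\ge0$ and $|e_k|=1$.

Let $f$ be the function on $[0,\infty)$ that interpolates linearly the values $f(3t_k)=\eta_k$ for $k\ge1$, with $f(0)=0$ and $f(s)=\eta_1s$ for $s\ge1$. All its slopes lie in $(0,\eta_0]$. Define

$$\tilde S(v)=x^*+f(|v|)\frac v{|v|}+\sum_{k\ge1}d_ke_k\min\{1,(e_k\cdot v/t_k-1)^+\},\qquad\tilde S(0)=x^*.$$

Each term is the gradient of a convex function, and the function belonging to the radial term is strictly convex and superlinear. So $\tilde S$ is a homeomorphism of $\mathbb R^n$. Its Lipschitz constant is at most $\eta_0+\sum_kd_k/t_k\le7\eta_0=1/L$. Hence $M=\tilde S^{-1}$ is strongly monotone with modulus $L$ [**22**; 12.60].

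Let $\Pi_D$ be the projection onto $D$. Then $N=M-Eg\circ\Pi_D$ is continuous and monotone, and $Eg+N=M$ on $D$. Thus $N$ is of the type considered in (iii).

Let $A_k=\{y\mid|y|\le3,\ e_k\cdot y\ge2\}$. For $v\in t_kA_k$, the terms of the series with index less than $k$ vanish and the $k$th equals $x_k-x^*$. The later terms and the radial term have total norm at most $3\eta_k$. Thus

$$|\tilde S(t_ky)-x_k|\le3\eta_k,\qquad y\in A_k.\tag{4.3}$$

Suppose $d_{TV}(x^\nu,\hat x^\nu)\to0$. With probability tending to one, $y^\nu=\sqrt\nu M(x^\nu)$ and $c=\sqrt\nu M(\hat x^\nu)$. Therefore $d_{TV}(y^\nu,c)\to0$. Since $\Sigma$ is nonsingular, $\liminf_k\Pr\{y^{\nu_k}\in A_k\}>0$.

When $x^{\nu_k}$ is a solution and $y^{\nu_k}\in A_k$, (4.3) gives

$$|y^{\nu_k}+w^{\nu_k}(x_k)|\le3\eta_kt_k\sum_{i\le\nu_k}(a(\xi_i)+Ea).$$

The right side has mean at most $6L\eta_k/t_k$, so it exceeds $\gamma_k$ with probability at most $6L/k$. Consequently $\liminf_k\Pr\{y^{\nu_k}\in B_k'\}>0$. But $\Pr\{c\in B_k'\}\le C/k$, a contradiction. □

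We now specialize to King's setting. As in [**14**], a superscript $+$ on a mapping denotes its contingent derivative, whose graph is the contingent cone to the graph of the mapping.

**Corollary 4.3.** *Assume P.1–3. Let $N$ be maximal monotone, let $Eg$ be strongly monotone on $D\cap\operatorname{dom}N$, and let $x^*$ solve the mean equation.*

*(a) If P.4 holds, then $d_{TV}(x^\nu,\hat x^\nu)\le C\delta_\nu$, which is $O(\nu^{-1/2})$ when $Eb^3<\infty$.*

*(b) (King.) Whether or not P.4 holds, if the set*

$$F(c)=\{u\mid0\in c+(Eg)^+_{x^*}(u)+N^+_{x^*,-Eg(x^*)}(u)\}$$

*almost surely has at most one point, then it almost surely has one, and $\sqrt\nu(x^\nu-x^*)$ converges to that point in distribution.*

**Proof.** Proposition 3.1 gives A.1–2. Strong monotonicity makes $S$ Lipschitz near $0$, so $\rho_\nu=O(\nu^{-1/2})$. This proves (a).

By Theorem 4.1(a), the pairs $(\sqrt\nu(x^\nu-x^*),y^\nu)$ are tight, and with probability tending to one they lie in $\sqrt\nu[\operatorname{gph}(Eg+N)-(x^*,0)]$. By Skorokhod's representation, any subsequential limit $(u,y)$ lies almost surely in the contingent cone to that graph. The corresponding difference quotients of the Lipschitz function $Eg$ are bounded, and passing to a cluster point gives $u\in F(-y)$. Since $-y$ has the law of $c$, the law of $u$ is determined. □

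**Example 4.4.** For polyhedral constraints, the limit in [**14**; Example 4.3] is reached in total variation. Assume P.1–4 and $Eb^3<\infty$. Let $N=N_Q$ with $Q$ a convex polyhedron. Let $Eg$ have a Lipschitz Jacobian, with $\Phi=\nabla Eg(x^*)$ positive definite, and take $D$ so small that $Eg$ is strongly monotone on it. Put

$$K=\{u\in T_Q(x^*)\mid Eg(x^*)\cdot u=0\},\qquad S_0=(\Phi+N_K)^{-1},$$

where $T_Q$ is the tangent cone. For symmetric $\Phi$, the point $S_0(c)$ minimizes $\frac12u\cdot\Phi u-c\cdot u$ over $K$. We claim that

$$d_{TV}\big(\sqrt\nu(x^\nu-x^*),\,S_0(c)\big)\le C\nu^{-1/2}.\tag{4.4}$$

Near the origin, $\operatorname{gph}N_Q-(x^*,-Eg(x^*))$ coincides with $\operatorname{gph}N_K$ [**11**; Lemma 2E.4]. Put $e(x)=Eg(x)-Eg(x^*)-\Phi(x-x^*)$. For large $\nu$ and $|y|\le\nu^{1/8}$ it follows that

$$\sqrt\nu\big(S(y/\sqrt\nu)-x^*\big)=S_0(H(y)),\qquad H(y)=y-\sqrt\nu\,e(S(y/\sqrt\nu)).$$

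The map $H-I$ vanishes at $0$ and has Lipschitz constant at most $Ct/\sqrt\nu$ on $B(0,t)$, for $t\le\nu^{1/8}$. So $H$ is injective on $B(0,\nu^{1/8})$, and almost everywhere on that ball

$$\varphi_\Sigma(H(y))\,|\det\nabla H(y)|\ge\varphi_\Sigma(y)\big(1-C(1+|y|^3)/\sqrt\nu\big).$$

A change of variables gives $\Pr\{|c|\le\nu^{1/8},\ H(c)\in B\}\le\Pr\{c\in B\}+C\nu^{-1/2}$ for all Borel $B$. Together with Corollary 4.3(a), this proves (4.4).

**Example 4.5.** Degenerate problems need no separate treatment. Assume P.1–4 and $Eb^3<\infty$, with $Eg(x)=(x_1,x_2^3)$, $x^*=0$, and the constraint $x_1\ge0$. Then $S(v)=(v_1^+,v_2^{1/3})$ for small $v$, and Theorem 4.1 gives

$$d_{TV}\big((\nu^{1/2}x_1^\nu,\ \nu^{1/6}x_2^\nu),\ (c_1^+,\ c_2^{1/3})\big)=O(\nu^{-1/6}).$$

The order $\rho_\nu$ in (4.1) cannot be improved in general. Let $n=1$, $N=0$, $D=[-\frac12,\frac12]$ and $0<\alpha\le1$. With $\xi$ standard normal, take

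$$g(x,\xi)=\operatorname{sgn}(x)|x|^{1/\alpha}+(1+x)\xi.$$

All the assumptions hold, and $\delta_\nu+\rho_\nu=O(t)$ for $t=\nu^{-\alpha/2}$. The function $\operatorname{sgn}(x)|x|^{1/\alpha}/(1+x)$ is increasing on $D$, so for $t\le\frac12$,

$$\Pr\{0<x^\nu\le t\}=\Pr\{0<c\le(1+t)^{-1}\},\qquad\Pr\{0<\hat x^\nu\le t\}=\Pr\{0<c\le1\}.$$

Hence $d_{TV}(x^\nu,\hat x^\nu)$ has exact order $\nu^{-\alpha/2}$.

**Remark 4.6.** Assumption P.4 holds with $m=1$ if the vectors $g(x,\xi)$ have uniformly bounded densities for $x$ near $x^*$. It can also hold when the data have lower dimension than $x$, by an argument like that of Bhattacharya and Ghosh [**7**].

Suppose a part of $\Xi$ is an open set $O\subset\mathbb R^d$ on which $P$ has a positive continuous density. Suppose also that $\nabla_\xi g$ is continuous on $D\times O$, and that the columns of $\nabla_\xi g(x^*,\xi)$, as $\xi$ ranges over $O$, span $\mathbb R^n$. Choose $n$ columns forming a basis, at points $\zeta_1,\dots,\zeta_n$. On a small cube $W$ about $(\zeta_1,\dots,\zeta_n)$, and for $x$ near $x^*$, the Jacobian of $\sum_{i\le n}g(x,\xi_i)$ in the $n$ chosen coordinates stays close to a fixed invertible matrix. The sum is therefore injective in those coordinates, with Jacobian determinant bounded away from zero. Fubini's theorem gives

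$$\Pr\Big\{\sum_{i\le n}g(x,\xi_i)\in B\Big\}\le1-P^n(W)+C|B|,$$

which implies P.4 with $m=n$.

**Remark 4.7.** A bounded density at $x^*$ alone is not enough. Let $\xi=(\xi^{(k)})_{k\ge1}$ consist of independent fair signs, and take $N=0$, $x^*=0$ and

$$g(x,\xi)=2x+\sum_{k\ge1}\xi^{(k)}\min\{2^{-k},(2^{1-k}-|x|)^+\}.$$

The series is $1$-Lipschitz in $x$, and $g(0,\xi)$ is uniform on $[-1,1]$. Any nonzero root of $E^\nu g$ is the root of a strictly increasing function obtained by truncating the series, and there are only countably many such functions. So $x^\nu$ is discrete and $d_{TV}(x^\nu,\hat x^\nu)\to1$.

**Remark 4.8.** Total variation does not increase under measurable maps. Under the hypotheses of Theorem 4.1(b), any sequence of measurable functions of $x^\nu$, however normalized, therefore has a limit law exactly when the same functions of $\hat x^\nu$ do, and the limits agree.

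The uniqueness assertion does not follow from closeness in the sup norm, although [**14**; Proposition 3.1] states such a conclusion. Indeed, the identity on $\mathbb R$ is a uniform limit of continuous functions vanishing on intervals. King's limit theorem is unaffected, as Corollary 4.3(b) shows.

Finally, P.4 forces $\Sigma$ to be nonsingular, so we make no total variation claim for singular $\Sigma$. The dimension is fixed throughout.

## Appendix

Write $\bar g=g-Eg$. Under P.1–3, the sup norm and the Lipschitz constant of $\bar g(\cdot,\xi)$ are at most $Cb(\xi)$. For $I\subset\{1,\dots,\nu\}$ put

$$w_I=\nu^{-1/2}\sum_{i\in I}\bar g(\cdot,\xi_i),\qquad T_I=\{b(\xi_i)\le\sqrt\nu\text{ for all }i\in I\}.$$

**Proposition A1.** *Assume P.1–3. For each $k\ge1$ there is a constant $C_k$ such that, for all $\nu$, $I$, $\varepsilon>0$ and $\varepsilon$-Lipschitz maps $X:\mathbb R^n\to D$,*

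$$E[1_{T_I}V(w_I)^k]\le C_k,\qquad E\big[1_{T_I}|\varepsilon^{-1}\nabla(w_I\circ X)(z)|^k\big]\le C_k\quad\text{for almost every }z.$$

**Proof.** Let $f:\Xi\to\mathbb R$ satisfy $Ef=0$ and $|f|\le Cb$. Considering separately $b\le\sqrt\nu$ and $b>\sqrt\nu$, we find

$$\big|1_{\{b\le\sqrt\nu\}}e^{f/\sqrt\nu}-1-f/\sqrt\nu\big|\le Cb^2/\nu.\tag{$*$}$$

Hence

$$E\Big[1_{T_I}\exp\Big(\pm\nu^{-1/2}\sum_{i\in I}f(\xi_i)\Big)\Big]\le(1+C/\nu)^\nu\le e^C.$$

All moments of the normalized sum on $T_I$ are therefore bounded.

By the theorems of Rademacher and Fubini, for almost every $z$ the partial derivatives of $\varepsilon^{-1}\bar g(X(z),\xi)$ exist almost surely. They are bounded by $Cb$, and they have mean zero by dominated convergence. Taking them as $f$ proves the second bound.

The first bound follows from the second with $X=\Pi_D$ and $\varepsilon=1$, from (3.2) on $D$, and from the choice of the coordinates of $\bar g(x^*,\cdot)$ as $f$. □

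The covariance $\Sigma(x)$ of $g(x,\xi)$ is Lipschitz in $x$ by P.2–3. Under P.4, the law of $g(x,\xi)$ is not carried by a hyperplane for any $x\in D_0$. By compactness, $\Sigma(x)$ is then uniformly positive definite on $D_0$. The next result adapts the classical Fourier proof of the local limit theorem; compare [**8**].

**Theorem A2.** *Assume P.1–4. For all large $\nu$, all $x\in D_0$ and all $I$ of size $l\ge\nu/3$, there is an event $\Omega\subset T_I$, determined by $(\xi_i)_{i\in I}$, such that $\Pr\{\Omega,\ w_I(x)\in\cdot\,\}$ has a continuous density $q$ with*

$$|q(y)-\varphi_{(l/\nu)\Sigma(x)}(y)|\le C\delta_\nu e^{-|y|},\qquad y\in\mathbb R^n.$$

*The constant does not depend on $x$ or $I$.*

**Proof.** Below, $\eta$ denotes small positive constants with the same uniformity as $C$.

*The event.* Take the Lebesgue decomposition of the law of $\sum_{i\le m}g(x,\xi_i)$. Let $B_x$ be the union of a null set carrying the singular part and the set where the density exceeds $1/\beta$. Then $|B_x|\le\beta$. Choose $L$ with $mP\{b>L\}\le\beta/2$. Let $H\subset\Xi^m$ be the set where the sum lies outside $B_x$ and all $b(\xi_i)\le L$. By P.4, $P^m(H)\ge\beta/2$.

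Divide $I$ into $k=\lfloor l/m\rfloor$ blocks of length $m$ and a remainder. Let $\Omega$ be the event that $T_I$ occurs and at least two blocks fall in $H$. We take $\nu\ge L^2$.

*Transforms.* Fix $\lambda\in\mathbb R^n$ with $|\lambda|\le1$. For $t\in\mathbb R^n$ define

$$u_t(\xi)=(\lambda+\mathrm it)\cdot\bar g(x,\xi)/\sqrt\nu,\qquad\phi(t)=E[1_{\{b\le\sqrt\nu\}}e^{u_t}],$$

$$\phi_1(t)=E\Big[1_H\prod_{i\le m}e^{u_t(\xi_i)}\Big],\qquad\phi_0(t)=\phi(t)^m-\phi_1(t).$$

Then

$$\psi(t):=E\big[1_\Omega e^{(\lambda+\mathrm it)\cdot w_I(x)}\big]=\phi(t)^{l-km}\sum_{j=2}^k\binom kj\phi_1(t)^j\phi_0(t)^{k-j}.$$

By $(*)$, $|\phi(t)|\le\phi(0)\le1+C/\nu$. Also $\phi_1(0)\ge\eta$, and so $|\phi_0(t)|\le\phi_0(0)\le1-\eta$ for large $\nu$.

The ratio $\phi_1(t)/\phi_1(0)$ is the characteristic function, at $s=t/\sqrt\nu$, of a vector $Z$ with $|Z|\le C$ and density at most $C$. For $s\neq0$, any real $\vartheta$ and $0<r<1$, consider the points $z\in B(0,C)$ at which $s\cdot z-\vartheta$ is within $r\min\{1,|s|\}$ of $2\pi\mathbb Z$. They lie in at most $C(1+|s|)$ slabs of width $2r\min\{1,1/|s|\}$. For a small fixed $r$, this set therefore has probability at most $1/2$. Thus $E[1-\cos(s\cdot Z-\vartheta)]\ge\eta\min\{1,|s|^2\}$ for every $\vartheta$, and

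$$|\phi(t)|^m\le\chi(t):=|\phi_1(t)|+\phi_0(0)\le\exp\big(C/\nu-\eta\min\{1,|t|^2/\nu\}\big).$$

Plancherel's identity gives $\int|\phi_1|^2\le C\nu^{n/2}$.

We compare $\psi$ with $\gamma^l$, where

$$\gamma(t)=\exp\big((\lambda+\mathrm it)^T\Sigma(x)(\lambda+\mathrm it)/(2\nu)\big),\qquad|\gamma(t)|\le e^{(C-\eta|t|^2)/\nu}.$$

*The range $|t|>\sqrt\nu$.* Since $\binom kj\le k^2\binom{k-2}{j-2}$,

$$|\psi|\le Ck^2|\phi_1|^2\chi^{k-2}\le C\nu^2e^{-\eta\nu}|\phi_1|^2.$$

So the integrals of both $|\psi|$ and $|\gamma|^l$ over this range are exponentially small in $\nu$.

*The range $|t|\le\sqrt\nu$.* The difference $\phi^l-\psi$ consists of the terms $j=0,1$, and so is at most $Ce^{-\eta\nu}$ in modulus.

On $\{b\le\sqrt\nu\}$ the real part of $u_t$ is bounded, so $|e^{u_t}-1-u_t-u_t^2/2|\le C|u_t|^3$. On the complement, $|1+u_t+u_t^2/2|\le C(1+|t|)^2b^2/\nu$. Since $Eu_t=0$ and $\gamma(t)=\exp(Eu_t^2/2)$, we obtain

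$$|\phi(t)-\gamma(t)|\le C(1+|t|)^4\delta_\nu/\nu.$$

It follows that

$$|\phi^l-\gamma^l|\le l\,|\phi-\gamma|\max\{|\phi|,|\gamma|\}^{l-1}\le C\delta_\nu(1+|t|)^4e^{-\eta|t|^2}.$$

*Inversion.* Altogether $\int|\psi-\gamma^l|\le C\delta_\nu$. The case $\lambda=0$ gives the continuous density $q$. For general $\lambda$, the function $\psi-\gamma^l$ is the Fourier transform of $e^{\lambda\cdot y}\big(q(y)-\varphi_{(l/\nu)\Sigma(x)}(y)\big)$, which is therefore bounded by $C\delta_\nu$ in absolute value. Choosing a unit vector $\lambda$ with $\lambda\cdot y=|y|$ completes the proof. □

## References

1. G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$", *Mathematische Zeitschrift* **230** (1999), 259–316.
2. A. Almudevar, C. Field and J. Robinson, "The density of multivariate M-estimates", *Annals of Statistics* **28** (2000), 275–297.
3. F. Areces, J. Duchi and M. Sommers, "Finding a stationary point of a stochastic convex problem", arXiv:2607.06883, 2026.
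4. F. Areces, J. Duchi and M. Sommers, "Random tilts to find stationary points in stochastic convex optimization", arXiv:2609.17798, 2026.
5. F. Bachoc and M. Fathi, "Bounds in $L^1$ Wasserstein distance on the normal approximation of general M-estimators", *Electronic Journal of Statistics* **17** (2023), 1457–1491.
6. V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance", *Bernoulli* **22** (2016), 2442–2485.
7. R.N. Bhattacharya and J.K. Ghosh, "On the validity of the formal Edgeworth expansion", *Annals of Statistics* **6** (1978), 434–451.
8. R.N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.
9. V.-E. Brunel, "Asymptotics of constrained M-estimation under convexity", arXiv:2511.04612, 2025.
10. D. Davis, D. Drusvyatskiy and L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation", *Annals of Statistics* **52** (2024), 1485–1508.
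11. A.L. Dontchev and R.T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, 2009.
12. L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
13. C.J. Geyer, "On the asymptotics of constrained M-estimation", *Annals of Statistics* **22** (1994), 1993–2010.
14. A.J. King, "Asymptotic distributions for solutions in stochastic optimization and generalized M-estimation", Working Paper WP-88-58, International Institute for Applied Systems Analysis, 1988.
15. A.J. King and R.T. Rockafellar, "Sensitivity analysis for nonsmooth generalized equations", *Mathematical Programming* **55** (1992), 193–212.
16. A.J. King and R.T. Rockafellar, "Asymptotic theory for solutions in statistical estimation and stochastic programming", *Mathematics of Operations Research* **18** (1993), 148–162.
17. G.J. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Mathematical Journal* **29** (1962), 341–346.
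18. T. Pennanen, "Local convergence of the proximal point algorithm and multiplier methods without monotonicity", *Mathematics of Operations Research* **27** (2002), 170–191.
19. Yu.V. Prokhorov, "A local theorem for densities", *Doklady Akademii Nauk SSSR* **83** (1952), 797–800.
20. P. Radchenko, "Mixed-rates asymptotics", *Annals of Statistics* **36** (2008), 287–309.
21. S.M. Robinson, "Strongly regular generalized equations", *Mathematics of Operations Research* **5** (1980), 43–62.
22. R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer, 1998.
23. Q.-M. Shao and Z.-S. Zhang, "Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms", *Bernoulli* **28** (2022), 1548–1576.
24. A. Shapiro, "Asymptotic behavior of optimal solutions in stochastic programming", *Mathematics of Operations Research* **18** (1993), 829–845.
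25. I.M. Skovgaard, "On the density of minimum contrast estimators", *Annals of Statistics* **18** (1990), 779–789.
26. L. Tian and J.O. Royset, "Lipschitzian SLLNs for random functions", arXiv:2607.20411, 2026.
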